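# A SHORT PROOF OF THE SECOND-ORDER OPTIMALITY CONDITIONS FOR NONDOMINATED SOLUTIONS WITH $C^{1,1}$ DATA AND POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give short proofs of the second-order necessary conditions and sufficient conditions of Liu, Neittaanmäki and Křížek for finite-dimensional multiobjective programs with $C^{1,1}$ data. The hypotheses are the original ones: the constraint cone and the closure of the convex ordering cone are polyhedral with nonempty interiors, and for the necessary conditions the ordering cone is acute. The necessary conditions come from one rescaled Taylor expansion and one separation, with no case analysis and no second-order approximation of the cones.

*Keywords*: multiobjective programming, second-order optimality conditions, nondominated solutions, Fritz John multipliers

*MSC 2020*: 90C29, 90C46

## 1. Introduction

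Criteria built from penalty terms often have Lipschitz gradients but no second derivatives. For such data, and for polyhedral cones with nonempty interiors, Liu, Neittaanmäki and Křížek [10] obtained a second-order multiplier rule. Their main theorem, [10, Theorem 3.1], says that the rule holds at every local nondominated solution if the ordering cone is acute. Its companion, [10, Theorem 3.3], says that the strict form of the rule is sufficient. This note proves both theorems in full.

The usual proof of necessity first shows that a linear system attached to a critical direction $d$ has no solution, and then dualizes that system. In [10], the generators of the polar cones are sorted into five classes, and each class is followed separately along a parabola. The argument also needs iterated cones of interior directions, their polars, two quoted lemmas on cones and a theorem of the alternative. The shortest earlier proof known to us is that of Ivanov [7, Theorems 1 and 2], which extends [4]. It covers the Pareto case for $C^1$ data having second-order directional derivatives, and it too uses five cases and a theorem of the alternative. More general cones or constraints are studied in [3], [5] and [6], the last of these by means of second-order variation sets.

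We avoid the system attached to $d$ altogether. The criteria and constraints are combined into one map $F$, whose values near the solution $\overline x$ miss the interior of a fixed convex cone $C$. We then expand

$$(1+\alpha t^2)\,F(\overline x+td+t^2z)$$

with a free vector $z$ and a free scalar $\alpha$. The terms of order zero and one add up to a point of $C$, so they can be discarded together. This replaces the five cases. As $z$ and $\alpha$ vary, the term of order two runs through an affine subspace, which we separate from the interior of $C$ itself. Freedom in $z$ gives stationarity and freedom in $\alpha$ gives complementarity, so no polar of a localized cone has to be computed.

The contribution is this shortcut; the other ingredients are known. Parabolic variations are classical, see Ben-Tal [1]. The factor $1+\alpha t^2$ exploits the familiar fact that the feasible directions of a convex cone $C$ at $b$ form the cone $C+\mathbb R b$. It is also known that no curvature term arises along feasible directions (see [2, Section 3.2] and [6, Lemma 2.15]). As we recall it, Ginchev, Guerraggio and Rocca [3] also express necessity as a disjointness in the image space, with the constraint cone localized at the solution. Our step-by-step comparison is with [6], [7] and [10] only. For sufficiency we shorten the classical argument with normalized directions (see [10], [11]).

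We follow the notation of [10]. Thus $E_n$ is Euclidean $n$-space, $E_n^+$ is its nonnegative orthant, and $U^0$ and $\operatorname{cl}U$ are the interior and closure of $U$. For an open set $S\subset E_n$, the class $C^{1,1}(S)$ consists of the differentiable vector functions $h$ whose Jacobian $\nabla h$ is locally Lipschitz. Liu's generalized second-order directional derivative [9], denoted by $\partial_*^2h(x)(d,d)$, is the set of all limits

$$\lim_{i\to\infty}2t_i^{-2}\big(h(x+t_id)-h(x)-t_i\nabla h(x)d\big),\qquad t_i\to0^+.$$

Besides elementary analysis, we use two textbook facts [12, Theorems 6.3 and 11.3]:

* If $U\subset E_k$ is convex, then $(\operatorname{cl}U)^0=U^0$. If this set is nonempty, its closure is $\operatorname{cl}U$.
* If $U,V\subset E_k$ are nonempty, convex and disjoint, then some $w\ne0$ satisfies $w^Tu\leqslant w^Tv$ for all $u\in U$ and $v\in V$.

## 2. Auxiliary lemmas

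Let $f\colon S\to E_m$ and $g\colon S\to E_l$ belong to $C^{1,1}(S)$, and put $L=(f,g)$. Given a convex cone $W\subset E_m$ and a closed cone $K\subset E_l$, the problem is

$$\min f(x),\qquad x\in\mathscr R=\{x\in S\mid g(x)\in K\}.\tag{2.1}$$

A point $\overline x\in\mathscr R$ is a *local nondominated solution* associated with $W$ if some neighbourhood of $\overline x$ contains no $x\in\mathscr R$ with $f(\overline x)-f(x)\in W\setminus\{0\}$. The hypothesis on the cones is

(A) $\operatorname{cl}W$ and $K$ are polyhedral and have interior points.

The polar of $K$ is $K^*=\{q\mid q^Tu\leqslant0\ \ \forall u\in K\}$, and likewise for other cones. The cone $W$ is *acute* if $\operatorname{cl}W\setminus\{0\}$ lies in an open half-space $\{u\mid a^Tu>0\}$. The *cone of interior directions* $I(U,y)$ consists of the vectors $v$ that have a neighbourhood $V$ with $y+tV\subset U$ for all small $t>0$. The critical directions at $\overline x$ form the set

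$$D_L(\overline x)=\{d\in E_n\mid \nabla f(\overline x)d\in-\operatorname{cl}W,\ \ \nabla g(\overline x)d\in\operatorname{cl}I(K^0,g(\overline x))\}.$$

Fix $\overline x\in\mathscr R$ and write

$$F(x)=\begin{bmatrix}f(x)-f(\overline x)\\ g(x)\end{bmatrix},\qquad b=F(\overline x),\qquad J=\nabla F(\overline x),\qquad C=(-\operatorname{cl}W)\times K.$$

Under (A), $C$ is a closed convex cone containing $b$, with $C^0=(-W^0)\times K^0\neq\emptyset$ and $C^*=(-W^*)\times K^*$. Since $C+C^0$ is an open subset of $C$, we have

$$C+C^0\subset C^0.\tag{2.2}$$

In the same way, $K+K^0\subset K^0$.

The first lemma restates the definition of $D_L(\overline x)$. It is the only place where polyhedrality is needed.

**Lemma 2.1.** *Under* (A), *the set $T=\{v\mid b+tv\in C\text{ for some }t>0\}$ is closed, and $D_L(\overline x)=\{d\mid Jd\in T\}$. If $v\in T$, then $b+tv\in C$ for all small $t>0$.*

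P r o o f. The last claim follows from the convexity of $C$. Thus $T=(-\operatorname{cl}W)\times T_K$, where $y=g(\overline x)$ and

$$T_K=\{v\mid y+tv\in K\text{ for all small }t>0\}.$$

It remains to show that $T_K=\operatorname{cl}I(K^0,y)$.

The cone $K$ is defined by finitely many homogeneous linear inequalities, and $T_K$ is defined by those which are equalities at $y$. Hence $T_K$ is closed. It contains $I(K^0,y)$ by definition. Conversely, if $v\in T_K$, then $y+t(v+K^0)\subset K+K^0\subset K^0$ for all small $t>0$. So the open set $v+K^0$ lies in $I(K^0,y)$, and $v$ lies in its closure. $\square$

Put $r(u)=F(\overline x+u)-b-Ju$. Since $F-L$ is constant, $\partial_*^2L(\overline x)(d,d)$ is the set of limits of $2t_i^{-2}r(t_id)$ with $t_i\to0^+$. The next lemma is a standard estimate (compare [10, (3.10)–(3.12)]), and it will serve for both theorems.

**Lemma 2.2.** *Let $d\in E_n$ and $t_i\to0^+$. Then the sequence $2t_i^{-2}r(t_id)$ is bounded. If it converges to $\gamma$, then for every sequence $d_i\to d$,*

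$$F(\overline x+t_id_i)=b+t_iJd_i+\tfrac12t_i^2\gamma+o(t_i^2).\tag{2.3}$$

P r o o f. Near the origin, $\|\nabla r(u)\|=\|\nabla F(\overline x+u)-J\|\leqslant M\|u\|$ for some constant $M$. By the mean value inequality,

$$\|r(u)-r(v)\|\leqslant M\max\{\|u\|,\|v\|\}\,\|u-v\|$$

for small $u$ and $v$. Taking $(u,v)=(t_id,0)$ gives boundedness. Taking $(u,v)=(t_id_i,t_id)$ gives $r(t_id_i)=r(t_id)+o(t_i^2)$, and hence (2.3). $\square$

## 3. Second-order optimality conditions for nondominated solutions

We begin with the main theorem.

**Theorem 3.1** ([10, Theorem 3.1]). *Assume* (A), *with $W$ acute and $f,g\in C^{1,1}(S)$. Let $\overline x$ be a local nondominated solution of* (2.1) *associated with $W$. Then to each $d\in D_L(\overline x)$ and each $\gamma=(\varphi,\psi)\in\partial_*^2L(\overline x)(d,d)$ there corresponds a pair $(\overline p,\overline q)\neq0$ such that*

$$\overline p\in-W^*,\qquad\overline q\in K^*,\tag{3.1}$$

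$$\overline p^T\nabla f(\overline x)+\overline q^T\nabla g(\overline x)=0,\tag{3.2}$$

$$\overline q^Tg(\overline x)=0,\tag{3.3}$$

$$\overline p^T\nabla f(\overline x)d=0,\qquad\overline q^T\nabla g(\overline x)d=0,\tag{3.4}$$

$$\overline p^T\varphi+\overline q^T\psi\geqslant0.\tag{3.5}$$

P r o o f. An acute cone is not the whole space, so $0\notin W^0$. Hence $F(x)\in C^0$ implies $x\in\mathscr R$ and $f(\overline x)-f(x)\in W\setminus\{0\}$. It follows that $F(x)\notin C^0$ for all $x$ near $\overline x$.

Let $t_i\to0^+$ be a sequence defining $\gamma$, and let $z\in E_n$ and $\alpha\in\mathbb R$ be arbitrary. Formula (2.3) with $d_i=d+t_iz$ gives

$$(1+\alpha t_i^2)\,F(\overline x+t_id+t_i^2z)=(b+t_iJd)+t_i^2\big(\tfrac12\gamma+Jz+\alpha b+o(1)\big).\tag{3.6}$$

For large $i$ the left-hand side is outside $C^0$, whereas $b+t_iJd\in C$ by Lemma 2.1. By (2.2), the last bracket in (3.6) is outside $C^0$. So is its limit, because $C^0$ is open.

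Thus the affine subspace $\{\frac12\gamma+Jz+\alpha b\mid z\in E_n,\ \alpha\in\mathbb R\}$ misses $C^0$. Separating the two sets and using $\operatorname{cl}C^0=C$, we find $w=(\overline p,\overline q)\ne0$ with

$$w^Tc\leqslant\tfrac12w^T\gamma+w^TJz+\alpha\,w^Tb\qquad\forall c\in C\quad\forall z\in E_n\quad\forall\alpha\in\mathbb R.$$

Since $z$ and $\alpha$ are free, $w^TJ=0$ and $w^Tb=0$. These are (3.2) and (3.3). Taking $c=0$ gives (3.5). Replacing $c$ by $sc$ and letting $s\to\infty$ gives $w\in C^*$, which is (3.1).

Finally, for small $t>0$ the two blocks of $b+tJd$ lie in $-\operatorname{cl}W$ and $K$. By (3.1) and (3.3), both numbers in (3.4) are therefore nonpositive. Their sum is zero by (3.2), so both vanish. $\square$

R e m a r k 3.2. The same proof works for any convex cone $W\ne E_m$ and any closed convex cone $K$, both with interior points, provided that $d$ satisfies $\nabla f(\overline x)d\in-\operatorname{cl}W$ and $g(\overline x)+t\nabla g(\overline x)d\in K$ for some $t>0$. When $K$ is not polyhedral, other critical directions may require an additional curvature term (see Kawasaki [8]).

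The expansion (2.3) also yields the sufficient conditions.

**Theorem 3.3** ([10, Theorem 3.3]). *Assume* (A), *with $f,g\in C^{1,1}(S)$ and $\overline x\in\mathscr R$. Suppose that to each nonzero $d\in D_L(\overline x)$ and each $(\varphi,\psi)\in\partial_*^2L(\overline x)(d,d)$ there corresponds a pair $(\overline p,\overline q)\ne0$ satisfying* (3.1)–(3.4) *and*

$$\overline p^T\varphi+\overline q^T\psi>0.\tag{3.7}$$

*Then $\overline x$ is a local nondominated solution of* (2.1) *associated with $W$.*

P r o o f. Otherwise there are points $x^i=\overline x+t_id_i$ with $t_i\to0^+$, $\|d_i\|=1$ and $F(x^i)\in C$. By compactness and Lemma 2.2, we may pass to a subsequence along which $d_i\to d\neq0$ and

$$2t_i^{-2}r(t_id)\to\gamma\in\partial_*^2L(\overline x)(d,d).$$

The vectors $t_i^{-1}(F(x^i)-b)$ lie in $T$, and they tend to $Jd$ by (2.3). Hence $d\in D_L(\overline x)$ by Lemma 2.1.

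Let $w=(\overline p,\overline q)$ correspond to $d$ and $\gamma$. Conditions (3.1)–(3.3) say that $w\in C^*$, $w^TJ=0$ and $w^Tb=0$. So (2.3) gives

$$0\geqslant w^TF(x^i)=t_i^2\big(\tfrac12w^T\gamma+o(1)\big).$$

Thus $w^T\gamma\leqslant0$, contrary to (3.7). $\square$

This proof uses feasibility and domination only at the points $x^i$. The derivation of (3.17) and (3.19) in [10] uses them at $\overline x+t_id$, where they have not been established. That step is not needed here.

**Corollary 3.4.** *If $f,g\in C^2(S)$, then Theorems* 3.1 *and* 3.3 *hold, under their respective hypotheses, with $\varphi_k=d^T\nabla^2f_k(\overline x)d$ and $\psi_j=d^T\nabla^2g_j(\overline x)d$.*

P r o o f. By Taylor's formula, this pair $(\varphi,\psi)$ is the only element of $\partial_*^2L(\overline x)(d,d)$. $\square$

## 4. Second-order optimality conditions for Pareto optimal solutions

Take $W=E_m^+$ and $K=-E_l^+$. Local nondominated solutions are then the local Pareto optimal solutions of

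$$\min\big(f_1(x),\dots,f_m(x)\big),\qquad x\in S,\quad g_j(x)\leqslant0,\ \ j=1,\dots,l.\tag{4.1}$$

Condition (A) holds, $W$ is acute, $-W^*=E_m^+$ and $K^*=E_l^+$. By Lemma 2.1,

$$D_L(\overline x)=\{d\mid\nabla f_k(\overline x)d\leqslant0\text{ for all }k,\ \ \nabla g_j(\overline x)d\leqslant0\text{ whenever }g_j(\overline x)=0\}.$$

For a feasible $\overline x$ and a pair $(\lambda,\mu)\in E_m^+\times E_l^+$, conditions (3.2)–(3.4) become

$$\begin{gathered}\lambda^T\nabla f(\overline x)+\mu^T\nabla g(\overline x)=0,\qquad\mu_jg_j(\overline x)=0\quad(j=1,\dots,l),\\ \lambda^T\nabla f(\overline x)d=\mu^T\nabla g(\overline x)d=0.\end{gathered}\tag{4.2}$$

Theorems 3.1 and 3.3 therefore specialize to the following statements, which are [10, Theorems 4.1 and 4.2].

**Theorem 4.1.** *Let $f,g\in C^{1,1}(S)$, and let $\overline x$ be a local Pareto optimal solution of* (4.1). *Then for each $d\in D_L(\overline x)$ and each $(\varphi,\psi)\in\partial_*^2L(\overline x)(d,d)$, some nonzero $(\lambda,\mu)\in E_m^+\times E_l^+$ satisfies* (4.2) *and $\lambda^T\varphi+\mu^T\psi\geqslant0$.*

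**Theorem 4.2.** *Let $f,g\in C^{1,1}(S)$, and let $\overline x$ be feasible for* (4.1). *Suppose that for each nonzero $d\in D_L(\overline x)$ and each $(\varphi,\psi)\in\partial_*^2L(\overline x)(d,d)$, some $(\lambda,\mu)\in E_m^+\times E_l^+$ satisfies* (4.2) *and $\lambda^T\varphi+\mu^T\psi>0$. Then $\overline x$ is a local Pareto optimal solution of* (4.1).
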